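# On Model Selection Consistency of Lasso with Reversed Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Irrepresentable Condition is usually quoted as almost necessary and sufficient for Lasso to select the true model. Its necessity, however, is a theorem about estimates that also have the true signs. We ask how much Lasso gains if it may select the right variables with the wrong signs.

The answer is a square root law. For a model with $q$ variables and a random coefficient direction, the largest factor by which the probability of consistent selection can exceed that of the Irrepresentable Condition is $(1+o(1))\sqrt{\pi q/8}$. Constant negative correlation attains this factor. We also construct normalized designs on which Lasso consistently selects the true model for *every* coefficient vector with a given support, although the condition fails for almost half of the sign patterns. Unlike the Irrepresentable Condition, selection consistency is NP-hard to decide, even with one irrelevant predictor. For independent Gaussian designs, on the other hand, reversed signs do not lower the sample size threshold.

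**Keywords:** Lasso, model selection, Irrepresentable Condition, sign reversal, regularization path

## 1. Introduction

Lasso (Tibshirani, 1996) is often used only to propose models. One computes its path, refits each support by least squares, and chooses among the refits (Efron et al., 2004; Meinshausen, 2007). Such a procedure needs the true support to occur on the path. The signs that Lasso attaches to that support are discarded. It is therefore natural to ask whether the standard theory, which requires correct signs, describes when the procedure works.

Consider the linear model

$$Y_n=\mathbf X_n\beta+\varepsilon_n,$$

where $\mathbf X_n$ is $n\times p$ and the errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The first $q<p$ entries of $\beta$, written $\beta_{(1)}$, are nonzero, and the others are zero. The Lasso estimate is

$$\hat\beta^n(\lambda)=\arg\min_b\ \|Y_n-\mathbf X_nb\|_2^2+\lambda\|b\|_1. \tag{1}$$

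Zhao and Yu (2006) showed that their Irrepresentable Condition is almost necessary and sufficient for recovering $\operatorname{sign}(\beta)$; see also Meinshausen and Bühlmann (2006) and Wainwright (2009). They describe the sign requirement as a technical device that excludes estimates with correct zeros and reversed signs. These excluded estimates are our subject.

Several earlier results bear on them. Zou (2006) proved that support recovery requires the irrepresentable inequality for *some* sign vector. Bach (2008) noted that, for $\lambda$ of order $n$, the estimated signs follow those of a population problem and need not be the true ones. Lahiri (2021) gave necessary and sufficient conditions for variable selection in high dimensions, involving lower and upper bounds on the penalty. Mairal and Yu (2012) constructed exponentially long Lasso paths with repeated sign changes, and Sharma (2026) used their construction to prove that tuning Lasso on validation data is hard.

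To our knowledge, this work does not say how far selection consistency extends beyond the Irrepresentable Condition. Zou's condition leaves room for a gap exponential in $q$, and the paths of Mairal and Yu visit exponentially many sign vectors. One might also expect the gap to close once consistency is required for all magnitudes of the coefficients. We show that the largest gap has order $\sqrt q$, find its constant, and show that a gap remains under the uniform requirement.

Section 2 states the results, first for fixed $p$ and then for large $p$, and gives conditions under which reversal cannot help. Section 3 works through three examples. Section 4 discusses the limits of the results. Proofs are in the appendix.

## 2. Selection Consistency and Reachable Signs

We use the unsigned versions of the two notions of Zhao and Yu (2006).

**Definition 1** Lasso is **strongly selection consistent** if there is a nonrandom sequence $\lambda_n$, which may depend on the model parameters, such that

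$$P\big(\operatorname{supp}\hat\beta^n(\lambda_n)=\operatorname{supp}\beta\big)\to1.$$

It is **generally selection consistent** if

$$P\big(\exists\lambda\ge0:\ \operatorname{supp}\hat\beta^n(\lambda)=\operatorname{supp}\beta\big)\to1.$$

Split a Gram matrix $C$ into blocks according to the relevant columns $\mathbf X_n(1)$ and the irrelevant columns $\mathbf X_n(2)$. Put

$$M=C_{11}^{-1},\qquad A=C_{21}C_{11}^{-1}.$$

We write $M^n$ and $A^n$ when the Gram matrix is $C^n=\mathbf X_n^T\mathbf X_n/n$. Define

$$\mathcal I=\{s\in\{\pm1\}^q:\|As\|_\infty<1\},\qquad \bar{\mathcal I}=\{s\in\{\pm1\}^q:\|As\|_\infty\le1\}.$$

Up to the boundary case, the Irrepresentable Condition says that $\operatorname{sign}(\beta_{(1)})\in\mathcal I$.

**Definition 2** A vector $s\in\{\pm1\}^q$ is **reachable** from $x\in\mathbb R^q$ if $\operatorname{sign}(x-\mu Ms)=s$ for some $\mu>0$. The set of all such $x$ is denoted by $D_s$.

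The reachable vectors are the sign patterns without zeros on the noiseless Lasso path of the relevant predictors. The set $D_s$ is an open convex cone that contains the open orthant with signs $s$. It is unchanged when $M$ is multiplied by a positive number, and $D_{-s}=-D_s$. Its closure is

$$\bar D_s=\{x:\ \text{for some }\mu\ge0,\ \ s_j(x-\mu Ms)_j\ge0\text{ for all }j\}.$$

### 2.1 Selection Consistency for Small $q$ and $p$

Let $p$, $q$ and $\beta$ be fixed. We assume the usual regularity conditions

$$C^n\to C\text{ positive definite},\qquad \frac1n\max_{i\le n}\|\text{row } i\text{ of }\mathbf X_n\|_2^2\to0. \tag{2}$$

The following consequence of the Karush-Kuhn-Tucker conditions is our starting point. It is of the same type as the results of Zou (2006), Bach (2008) and Lahiri (2021), and we claim no novelty for it.

**Proposition 1.** Assume (2). If $\beta_{(1)}\in D_s$ for some $s\in\mathcal I$, then Lasso is strongly selection consistent. If Lasso is generally selection consistent, then $\beta_{(1)}\in\bar D_s$ for some $s\in\bar{\mathcal I}$.

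To measure what reversal adds, draw $\beta_{(1)}$ once from $N(0,I_q)$, so that its direction is uniform. Let $\Pi$ be the probability of drawing a vector for which Lasso is generally selection consistent. The probability that the Irrepresentable Condition holds, boundary included, is

$$f=2^{-q}|\bar{\mathcal I}|.$$

By Zhao and Yu (2006), the probability of sign consistency is at most $f$.

**Theorem 1 (Square Root Law).** Let $K_q$ be the smallest constant such that $\Pi\le K_qf$ for every $p$ and every design satisfying (2). Then $K_q\le1+\sqrt{\pi q/2}$ for all $q$, and

$$K_q=(1+o(1))\sqrt{\pi q/8}\qquad\text{as }q\to\infty.$$

Moreover, there are correlation matrices with $p=q+1$ for which $f\sim\sqrt{8/(\pi q)}$, while the probability of strong selection consistency tends to $1$.

Thus the Irrepresentable Condition can fail for nearly all coefficient vectors while Lasso finds the true model for nearly all of them. Conversely, if the condition has probability $o(q^{-1/2})$, then $\Pi\to0$. This conclusion needs no assumption on the size of $p$ or on the conditioning of $C$.

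The design in Theorem 1 misses some vectors with nearly tied entries. One might expect that every orthant violating the Irrepresentable Condition must contain such an exceptional vector. This is false.

**Theorem 2 (All Coefficient Vectors).** In each of the following cases there is a positive definite correlation matrix $C$ such that, under (2), Lasso is strongly selection consistent for every $\beta$ with support $\{1,\dots,q\}$.

(a) $q=5$, $p=6$, and $\|At\|_\infty=3/2$ for $t=(1,1,1,-1,-1)^T$.

(b) $\epsilon>0$ is given, $q$ is sufficiently large, and $\|At\|_\infty>1$ for at least a fraction $1/2-\epsilon$ of all $t\in\{\pm1\}^q$.

The Irrepresentable Condition can be checked by solving one linear system, whereas Proposition 1 involves a search over sign vectors. The next result shows that no comparably simple criterion exists unless $\mathrm P=\mathrm{NP}$.

**Theorem 3 (Hardness).** Given a rational positive definite correlation matrix $C$ and a rational $\beta$, it is NP-complete to decide whether some $s\in\mathcal I$ is reachable from $\beta_{(1)}$. Under (2), it is NP-hard to distinguish instances where Lasso is strongly selection consistent from instances where it is not even generally selection consistent. Both statements hold with $p=q+1$.

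### 2.2 Selection Consistency for Large $p$ and $q$

The hard instances have exponentially many reachable sign vectors. This requires a very badly conditioned $C_{11}$.

**Proposition 2.** If $C_{11}$ has condition number $\kappa$, then at most $1+q(\kappa-1)/4$ sign vectors are reachable from any $x$.

Wainwright (2009) showed that $n=2q\log(p-q)$ is the threshold for signed support recovery with an independent Gaussian design. Proposition 2 extends the negative half of this result to unsigned supports, simultaneously over the whole path.

**Theorem 4 (Gaussian Designs).** Let $\mathbf X_n$ have i.i.d. $N(0,1)$ entries, independent of the noise. Fix $\delta\in(0,1)$, and suppose that $p\to\infty$, $p\ge2q$ and

$$q\le n\le2(1-\delta)\,q\log(p-q).$$

Then, for any sequence of coefficient vectors, the probability that (1) has a solution with the true support for some $\lambda>0$ tends to $0$.

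### 2.3 Sufficient Conditions for Reversal Not to Matter

We return to fixed $p$ and assume (2). Diagonal dominance of the inverse Gram matrix is known to give monotone Lasso paths (Duan et al., 2012). Here it restores the necessity of the Irrepresentable Condition.

**Corollary 1. (Diagonal Dominance)** Suppose that $M_{jj}\ge\sum_{k\ne j}|M_{jk}|$ for all $j$. Then general selection consistency implies $\operatorname{sign}(\beta_{(1)})\in\bar{\mathcal I}$. For normalized predictors, this applies when $q\le2$ or when the relevant predictors have constant positive correlation.

**Corollary 2. (All Sparse Models)** If Lasso is generally selection consistent for every $\beta$ with at most $q$ nonzero entries, then $\|As\|_\infty\le1$ for every support of size at most $q$ and every sign vector $s$.

So the uniformity in Theorem 2 cannot be extended from one support to all sparse supports.

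## 3. Examples

### 3.1 Example 1: The Right Model with a Wrong Sign

Let $X_1,X_2,X_3$ have unit variance and pairwise correlation $-0.4$. Let $X_4$ have unit variance and correlation $0.1$ with each of them. Then $A=(\frac12,\frac12,\frac12)$. For $\beta=(1,7,7,0)^T$ the Irrepresentable Condition fails, with value $3/2$. However, $b=(-1,1,1,0)^T$ satisfies

$$C(\beta-b)=2.8\,(-1,\,1,\,1,\,\tfrac12)^T.$$

Hence Lasso with $\lambda_n=5.6n$ converges to $b$, and it selects the true model with probability tending to $1$.

### 3.2 Example 2: Constant Negative Correlation

Let $q\ge3$ be odd and take

$$C_{11}=(1-r)I+r\mathbf 1\mathbf 1^T,\qquad A=\tfrac12\mathbf 1^T, \tag{3}$$

with $r$ slightly larger than $-1/(q-1)$. The Irrepresentable Condition holds only when the signs sum to $\pm1$. This covers $75\%$ of the patterns for $q=3$, about $31\%$ for $q=25$, and about $16\%$ for $q=101$.

The relevant predictors nearly sum to zero, so subtracting a constant from all coefficients hardly changes the fit. As $\lambda$ grows, Lasso moves this constant toward the median of the coefficients. Just before it reaches the median, the signs sum to $\pm1$ and the irrelevant predictor is absent. This design is asymptotically extremal in Theorem 1.

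### 3.3 Example 3: Covering a Whole Orthant

In Theorem 2(a), $M$ is nearly proportional to $\rho\rho^T+\frac12\mathbf 1\mathbf 1^T$, where $\rho=(4,5,6,1,1)^T$. Let $s$ be obtained by reversing the first, second or third entry of $t$. In the limit, $Ms$ is proportional to $\rho-\theta\mathbf 1$ with $\theta=\frac1{10},\frac16,\frac12$, respectively.

Suppose that $\beta_3$ is large. The first sign can be reversed when $\beta_1/\beta_2<39/49$, and the second when $\beta_1/\beta_2>23/29$. Since $23/29<39/49$, these ranges overlap and no exceptional ratio is left. Lemma 3 shows that this happens throughout the orthant.

## 4. Discussions

For fixed $p$, BIC over all subsets is consistent. BIC over the least squares refits of the supports on the Lasso path is therefore consistent exactly when Lasso is generally selection consistent. In that case the refit also restores the true signs. Theorems 1 to 3 thus describe an ordinary data-driven procedure.

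A selection with reversed signs uses a penalty of order $n$, so the Lasso coefficients themselves are inconsistent and the refit is essential. The extremal designs have nearly collinear relevant predictors. The construction in Theorem 2(b) also uses exponentially many irrelevant predictors, and it violates the condition by only $1/(q-1)$.

One question remains open. If Lasso is selection consistent for every vector with a given support, how small can $f$ be? Theorem 1 gives $f\ge(1-o(1))\sqrt{8/(\pi q)}$, and Theorem 2 achieves $f\le1/2+o(1)$. We do not know whether $1/2$ can be improved.

## Appendix A. Proofs

Let $x^n$ be the least squares coefficient of $Y_n$ on $\mathbf X_n(1)$, let $w^n$ be its residual, and put $\zeta^n=\mathbf X_n(2)^Tw^n/n$. The Karush-Kuhn-Tucker conditions take the following standard form.

**Lemma 1.** Let $C^n_{11}$ be invertible, $s\in\{\pm1\}^q$ and $\mu=\lambda/(2n)$. Problem (1) has a solution with signs $(s,0)$ if and only if

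$$\operatorname{sign}(x^n-\mu M^ns)=s, \tag{4}$$

$$\|\mu A^ns+\zeta^n\|_\infty\le\mu. \tag{5}$$

**Proof of Proposition 1.** Under (2), the solution of (1) is unique for large $n$. Also $x^n\to_p\beta_{(1)}$, and $\sqrt n\,\zeta^n$ has a centered nondegenerate Gaussian limit (Knight and Fu, 2000).

If $s\in\mathcal I$ is reached at $\mu>0$, then (4) and (5) hold at this $\mu$ with probability tending to $1$. This proves sufficiency.

For necessity, suppose that $\beta_{(1)}\notin\bar D_s$ for all $s\in\bar{\mathcal I}$. Then $t=\operatorname{sign}(\beta_{(1)})\notin\bar{\mathcal I}$, so $e(At)_j>1$ for some $j$ and some $e=\pm1$. For large $n$, condition (5) with $s=t$ forces $e\zeta^n_j\le0$, whatever $\mu$ is. This event has limiting probability $1/2$.

Now fix $s\ne t$. We claim that (4) and (5) have no solution $\mu\ge0$ when $(x^n,\zeta^n,M^n,A^n)$ is close enough to $(\beta_{(1)},0,M,A)$. Otherwise, take a sequence converging to this point, with solutions $\mu_n$. By (4), $\mu_ns^TM^ns<s^Tx^n$, so a subsequence of $\mu_n$ has a finite limit $\mu$. Passing to the limit in (4) gives $\beta_{(1)}\in\bar D_s$. It also gives $\mu>0$, because $s\ne t$. Then (5) gives $s\in\bar{\mathcal I}$, a contradiction.

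The probability that the path contains the true model therefore has upper limit at most $1/2$. ∎

The next lemma is used to build normalized designs.

**Lemma 2.** (i) Let $C_{11}$ be a positive definite correlation matrix, and suppose that every row $a^T$ of a matrix $A$ satisfies $a^TC_{11}a<1$. Then $C_{11}$ extends to a positive definite correlation matrix with $C_{21}C_{11}^{-1}=A$.

(ii) Let $N$ and $\Gamma$ be positive semidefinite, where $\Gamma$ has unit diagonal and $\ker\Gamma=\operatorname{range}N$. Then there are positive definite correlation matrices $C_\eta$ such that $C_\eta\to\Gamma$ and $\eta C_\eta^{-1}\to N$ as $\eta\downarrow0$.

**Proof.** For (i), set $C_{21}=AC_{11}$. Let $C_{22}$ be $AC_{11}A^T$ plus the positive diagonal matrix that makes its diagonal entries $1$.

For (ii), the matrix $\Gamma+\eta N^+$ has inverse $\Gamma^++N/\eta$, where $+$ denotes the pseudoinverse. Rescale it to have unit diagonal. The scaling factors tend to $1$. ∎

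**Proof of Theorem 1.** *Upper bound.* Let $g\sim N(0,I_q)$. The boundary of a convex set has measure zero, so Proposition 1 gives

$$\Pi\le\sum_{s\in\bar{\mathcal I}}P(g\in D_s).$$

It suffices to bound $2^qP(g\in D_s)$. Put $m_j=s_j(Ms)_j$. By symmetry,

$$P(g\in D_s)=P(\exists\mu>0:\ g_j>\mu m_j\text{ for all }j).$$

The only property of the design that we use is $\sum_jm_j=s^TMs>0$.

Let $J=\{j:m_j<0\}$, $b=|J|$, $a=q-b\ge1$ and $B=\sum_{j\in J}|m_j|$. If $b=0$, the probability is $2^{-q}$. Otherwise put $T=\max_{j\in J}g_j/m_j$. Any admissible $\mu$ exceeds $T$. Hence either all $g_j$ are positive, or $T\ge0$ and $g_k\ge Tm_k$ for all $k$. Splitting according to the index that attains $T$ gives

$$P(g\in D_s)\le2^{-q}+\sum_{j\in J}\int_0^\infty|m_j|\,\phi(\mu m_j)\prod_{k\ne j}\Phi(-\mu m_k)\,d\mu,$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function.

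Let $G(y)=2\Phi(-y)$ and $h(y)=\phi(y)/\Phi(-y)$. The function $h$ is increasing and convex (Sampford, 1953), with $h(0)=c:=\sqrt{2/\pi}$ and $h'(0)=2/\pi$. Since $h(\mu m_j)\le c$ for $j\in J$,

$$2^qP(g\in D_s)\le1+cB\int_0^\infty\prod_{k=1}^qG(\mu m_k)\,d\mu.$$

The function $G$ is decreasing and log-concave, and $\sum_{k\notin J}m_k>B$. Jensen's inequality, applied on $J$ and on its complement, bounds the product by $G(\mu B/a)^aG(-\mu B/b)^b$.

Put $\gamma(y)=\log G(y)+cy$ and $u=\mu B$. The linear terms cancel, and we obtain

$$2^qP(g\in D_s)\le1+c\int_0^\infty\exp\{a\gamma(u/a)+b\gamma(-u/b)\}\,du. \tag{6}$$

We have $\gamma(0)=\gamma'(0)=0$ and $\gamma''=-h'$. Hence $\gamma$ is concave and nonpositive, $\gamma(y)\sim-y^2/\pi$ as $y\to0$, and $\gamma(y)\le-y^2/\pi$ for $y\ge0$. The integrand in (6) is therefore at most $e^{-u^2/(\pi q)}$. This gives $K_q\le1+\sqrt{\pi q/2}$.

For the sharp constant, choose $a$ to maximize (6), pass to a subsequence along which $a/q\to\alpha$, and put $u=v\sqrt q$. By concavity, $w\gamma(\pm u/w)$ is nondecreasing in $w>0$. For fixed $\eta>0$ and large $q$, we may therefore replace $a$ and $b$ by $(\alpha+\eta)q$ and $(1-\alpha+\eta)q$. The exponent then tends to

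$$-\frac{v^2}{\pi}\left(\frac1{\alpha+\eta}+\frac1{1-\alpha+\eta}\right)\le-\frac{4v^2}{\pi(1+2\eta)}.$$

Letting $\eta\downarrow0$, the upper limit of the original integrand is at most $e^{-4v^2/\pi}$. That integrand is dominated by $e^{-v^2/\pi}$, so

$$\limsup_{q\to\infty}\frac{K_q}{\sqrt q}\le c\int_0^\infty e^{-4v^2/\pi}\,dv=\sqrt{\pi/8}.$$

*Lower bound.* Let $q$ be odd and use (3). Lemma 2(i) applies once $q(1+(q-1)r)<4$. We have $\mathcal I=\bar{\mathcal I}=\{s:\mathbf 1^Ts=\pm1\}$, so

$$f=2^{1-q}\binom q{(q-1)/2}\sim\sqrt{8/(\pi q)}.$$

Also $(1-r)M=I+L\mathbf 1\mathbf 1^T$, where $L=-r/(1+(q-1)r)$ tends to infinity as $r\downarrow-1/(q-1)$.

Let $x$ have distinct entries and a positive median. Choose $y>0$ strictly between the median and the next smaller entry. Then $s=\operatorname{sign}(x-y\mathbf 1)$ satisfies $\mathbf 1^Ts=1$. With $\mu=(1-r)y/L$,

$$x-\mu Ms=x-y\mathbf 1-(y/L)s,$$

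and this vector has signs $s$ for all large $L$. A negative median is handled symmetrically. By Proposition 1 and bounded convergence, the probability of strong selection consistency tends to $1$ as $L\to\infty$. For each $q$, choose $r$ so that this probability exceeds $1-1/q$.

For even $q$, take the design for $q-1$ and add one relevant predictor uncorrelated with all the others. This leaves $f$ unchanged. The new coefficient keeps its sign, because $\mu\to0$ as $L\to\infty$. ∎

Theorem 2 rests on the following covering lemma. Its proof is a one-dimensional monotone fixed point argument in the spirit of Tarski (1955).

**Lemma 3.** Let $t\in\{\pm1\}^q$ and $S_+=\{j:t_j=1\}$. For $1\le k<|S_+|$, let $\mathcal T$ consist of the vectors obtained from $t$ by reversing exactly $k$ positive entries. Let $\rho$ have positive entries that are distinct on $S_+$, and put $N=\rho\rho^T+\delta\mathbf 1\mathbf 1^T$ with $\delta>0$. Suppose that

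$$\mathbf 1^Ts<0\quad\text{and}\quad Ns>0\text{ entrywise},\qquad\text{for all }s\in\mathcal T.$$

Then, for every $M$ close enough to $N$ and every $x$ with signs $t$, some $s\in\mathcal T$ is reachable from $x$.

**Proof.** For $M$ near $N$ we have $Ms>0$ for all $s\in\mathcal T$. The negative entries of $x$ then stay negative in $x-\mu Ms$. If $s$ reverses the set $F\subset S_+$, it follows that $s$ is reachable exactly when

$$\frac{(Ms)_i}{x_i}>\frac{(Ms)_j}{x_j}\qquad\text{for all }i\in F,\ j\in S_+\setminus F. \tag{7}$$

*The case $M=N$.* Put $\rho_*=\min_j\rho_j$. The hypotheses imply $\rho^Ts>0$ and

$$Ns=(\rho^Ts)\big(\rho-\theta(s)\mathbf 1\big),\qquad\theta(s)=\frac{\delta|\mathbf 1^Ts|}{\rho^Ts}\in(0,\rho_*).$$

Since $\mathbf 1^Ts$ is constant on $\mathcal T$, the number $\theta(s)$ is a strictly increasing function of $\sum_{i\in F}\rho_i$.

Consider the lines $\theta\mapsto(\rho_j-\theta)/x_j$ for $j\in S_+$. They are distinct, because they have different roots. Their $k$th and $(k+1)$st largest values therefore coincide at only finitely many points $\theta_1<\dots<\theta_{r-1}$ of $(0,\rho_*)$. Put $\theta_0=0$ and $\theta_r=\rho_*$. On $(\theta_{i-1},\theta_i)$, the $k$ highest lines form a fixed set $F_i$ and lie strictly above the others. Let $s^i\in\mathcal T$ reverse $F_i$.

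When several lines meet at a point of $(0,\rho_*)$, a larger $\rho_j$ means a larger $x_j$ and hence a flatter line. Thus the lines with larger $\rho_j$ are lower just before the meeting point and higher just after it. At each of $\theta_1,\dots,\theta_{r-1}$, the top $k$ lines contain a nonempty proper part of such a group. Consequently $\sum_{j\in F_i}\rho_j$ increases strictly with $i$, and so does $\theta(s^i)$.

Let $i$ be the first index with $\theta(s^i)<\theta_i$. It exists because $\theta(s^r)<\rho_*$. If $i=1$, then $\theta(s^i)>0=\theta_0$. If $i>1$, then $\theta(s^i)>\theta(s^{i-1})\ge\theta_{i-1}$. In both cases $\theta(s^i)\in(\theta_{i-1},\theta_i)$, which gives (7) for $s^i$.

*Perturbation.* Suppose that the conclusion fails along a sequence $M_\nu\to N$, at vectors $x^\nu$. After passing to a subsequence, each $s\in\mathcal T$ violates (7) at a fixed pair $(i_s,j_s)$. That is,

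$$\log x^\nu_{i_s}-\log x^\nu_{j_s}\ \ge\ w^\nu_s:=\log(M_\nu s)_{i_s}-\log(M_\nu s)_{j_s}.$$

Hence $(w^\nu_s)_{s\in\mathcal T}$ lies in the cone

$$\big\{(y_{i_s}-y_{j_s}-z_s)_{s\in\mathcal T}:\ y\in\mathbb R^{S_+},\ z\ge0\big\}.$$

This cone is polyhedral and therefore closed, so it contains the limit of $w^\nu$. Exponentiating the corresponding $y$ gives a vector that violates (7) for every $s\in\mathcal T$ when $M=N$. This contradicts the first case. ∎

**Proof of Theorem 2.** (a) Take $\rho=(4,5,6,1,1)^T$, $\delta=1/2$ and $k=1$. For $s\in\mathcal T$ we have $\mathbf 1^Ts=-1$ and $\rho^Ts\in\{5,3,1\}$. Hence $Ns>0$, and Lemma 3 applies.

Let $\Gamma$ be the Gram matrix of the unit vectors

$$v_1=(1,0,0),\quad v_2=(0,1,0),\quad v_3=(-0.6,-0.8,0),\quad v_{4},v_5=(-0.2,-0.1,\pm\sqrt{0.95}).$$

They span $\mathbb R^3$ and satisfy $\sum v_j=\sum\rho_jv_j=0$. Thus $\ker\Gamma=\operatorname{range}N$. Take $C_{11}=C_\eta$ from Lemma 2(ii), with $\eta$ small, and take $A=0.3\,t^T$. Since $t^T\Gamma t=0.8$, Lemma 2(i) applies.

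Now $|As|=3/2$ for $s=\pm t$, and $|As|\le0.9$ otherwise. If $\beta_{(1)}$ has signs $\pm t$, Lemma 3 applied to $\eta M$ gives a reachable member of $\mathcal I$. Otherwise its own sign vector lies in $\mathcal I$. Proposition 1 completes the proof.

(b) Take $\rho_j=j^{-1/2}$ and $\delta=q^{-2}$, and fix an integer $\ell\ge\max(2,1/\epsilon)$. As $q\to\infty$, we have $\max_j\rho_j/\|\rho\|_2\to0$, and the cosine of the angle between $\rho$ and $\mathbf 1$ tends to $0$. By the bivariate Lindeberg theorem, the set

$$\mathcal B_0=\{t\in\{\pm1\}^q:\ \rho^Tt>2\ell,\ \mathbf 1^Tt<0\}$$

contains a fraction $1/4+o(1)$ of all sign vectors. Classify its members by their number of negative entries modulo $\ell$. Remove the smallest class, say that with residue $r$, and call the remainder $\mathcal B$. For large $q$, the disjoint union $\mathcal B\cup-\mathcal B$ contains at least a fraction $1/2-\epsilon$ of all sign vectors.

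For $t\in\mathcal B$, choose $k\in\{1,\dots,\ell-1\}$ so that $k$ further negative entries give residue $r$. Note that $|S_+|\ge\rho^Tt>k$. Every $s\in\mathcal T$ has $\rho^Ts>2$ and $-q\le\mathbf 1^Ts<0$. Thus $(Ns)_j\ge2q^{-1/2}-q^{-1}>0$, and Lemma 3 applies. Moreover, $s\notin\mathcal B$ because of its residue, and $s\notin-\mathcal B$ because $\rho^Ts>0$.

We next construct $\Gamma$, using an argument of Saunderson et al. (2012). Let $H$ be the orthogonal projection onto $\operatorname{span}(\rho,\mathbf 1)$, and let $Q=I-H$. The two limits above imply that $h_*=\max_jH_{jj}\to0$. The diagonal of $Q\operatorname{diag}(d)Q$ is $(Q\circ Q)d$, where $\circ$ is the entrywise product. Row $j$ of $Q\circ Q-I$ has absolute sum

$$1-(1-H_{jj})^2+H_{jj}-H_{jj}^2\le3h_*.$$

Once $h_*<1/6$, the Neumann series gives a solution of $(Q\circ Q)d=\mathbf 1$ with $0<d_j<2$. The matrix $\Gamma=Q\operatorname{diag}(d)Q$ then has unit diagonal, kernel equal to $\operatorname{range}N$, and operator norm at most $2$.

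Take $C_{11}=C_\eta$ with $\eta$ so small that Lemma 3 applies to $\eta M$ for all of the finitely many $t\in\mathcal B$. Give $A$ one row $t^T/(q-1)$ for each $t\in\mathcal B$. Lemma 2(i) applies for small $\eta$, since $2q/(q-1)^2<1$. We have $|t^Ts|\le q-2$ unless $s=\pm t$. Hence $\|As\|_\infty>1$ on $\mathcal B\cup-\mathcal B$, and $\|As\|_\infty<1$ elsewhere. As in (a), every $\beta_{(1)}$ reaches a member of $\mathcal I$. ∎

**Proof of Theorem 3.** A vector $s$ is a certificate, since reachability amounts to $q$ linear inequalities in the single variable $\mu$.

For hardness we reduce from Partition, which is NP-complete (Karp, 1972). Given positive integers $w_1,\dots,w_k$, it asks whether $\sum_jw_j\sigma_j=0$ for some signs $\sigma_j$. The idea of making an exponentially long path enumerate partitions appears in Disser and Skutella (2019). The related Lasso constructions are those of Mairal and Yu (2012) and Sharma (2026).

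*Step 1: enumerating signs.* Use indices $0,\dots,k$. Put $c_0=2$ and $c_j=2^{-j}$ for $j\ge1$. Put $\eta=2^{-k-2}$ and $\theta=(\eta/(4k))^2$. Define a symmetric matrix $H$ by

$$H_{00}=1,\qquad H_{jj}=\eta\theta^j\ \ (j\ge1),\qquad H_{ij}=c_i\theta^j\ \ (i<j).$$

After entry $(i,j)$ is divided by $\theta^{(i+j)/2}$, the diagonal entries are at least $\eta$ and the others are at most $\eta/(2k)$. Hence $H$ is positive definite.

Let $x=(2,\theta,\dots,\theta^k)^T$. For a sign vector $\sigma$ with $\sigma_0=1$, put $\tau=\sum_ic_i\sigma_i\in(1,3)$. For $j\ge1$,

$$\theta^{-j}(\tau x-H\sigma)_j=\sum_{i\ge j}c_i\sigma_i-\eta\sigma_j-c_j\sum_{i>j}\theta^{i-j}\sigma_i.$$

The first sum has sign $\sigma_j$ and absolute value at least $2^{-k}=4\eta$. The other terms total at most $2\eta$ in absolute value. Also $(H\sigma)_0<2<\tau x_0$. Therefore

$$\operatorname{sign}(x-H\sigma/\tau)=\sigma. \tag{8}$$

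*Step 2: normalizing.* Put $a=(0,2w_1,\dots,2w_k)^T$ and

$$\delta=\big(1+\operatorname{tr}H^{-1}+a^TH^{-1}a\big)^{-1},\qquad B=\delta H^{-1},\qquad R=1+\operatorname{tr}(H)\operatorname{tr}(H^{-1})\|x\|_1.$$

Take vectors $U_0,\dots,U_k$ with Gram matrix $B$. For each $j$, take unit vectors $E_j,E_j'$ with inner product $r_j=(1+B_{jj})/2<1$. Each pair is orthogonal to the other pairs and to all the $U_i$. Then $V_j=U_j+E_j-E_j'$ is a unit vector.

The relevant predictors are $V_j,E_j,E_j'$, with the positive coefficients $x_j$, $R-x_j$, $R+x_j$. The irrelevant predictor is $\sum a_jU_j$ plus an orthogonal vector that brings its norm to $1$. This is possible because $a^TBa<1$. The resulting Gram matrix $C$ is a positive definite correlation matrix. Both $C$ and $\beta$ are rational and can be computed in polynomial time.

Write a sign vector as $s=(\sigma,e,e')$, and put $z=\sigma-e+e'$. The vector in the relevant span whose inner products with the relevant predictors equal $s$ is

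$$\sum_j\big[(B^{-1}z)_jU_j+\alpha_jE_j+\alpha_j'E_j'\big],\qquad\alpha_j=\frac{e_j-r_je_j'}{1-r_j^2},\quad\alpha_j'=\frac{e_j'-r_je_j}{1-r_j^2}.$$

Its coordinates in the relevant predictors are $Ms$. It follows that $As=a^Tz$, and that the entries of $\beta_{(1)}-\mu Ms$ on $V_j,E_j,E_j'$ are

$$b_j=(x-\mu B^{-1}z)_j,\qquad R-\mu\alpha_j-b_j,\qquad R-\mu\alpha_j'+b_j. \tag{9}$$

If $b^Tz\ge0$ and $\mu\ge0$, then $b^TB(x-b)\ge0$, so $b^TBb\le x^TBx$. The condition number of $B$ is at most $\operatorname{tr}(H)\operatorname{tr}(H^{-1})$. Thus

$$b^Tz\ge0\quad\Longrightarrow\quad\|b\|_\infty\le R-1. \tag{10}$$

*Step 3: the reduction.* Suppose that a partition $\sigma$ exists. Set $\sigma_0=1$, $e=e'=\mathbf 1$ and $\mu=\delta/\tau<1$. Then $z=\sigma$ and $As=0$. By (8), $b$ has signs $\sigma$. Since $\alpha_j=\alpha_j'<1$, (10) shows that the other entries in (9) are positive. So $s\in\mathcal I$ is reachable, and Lasso is strongly selection consistent.

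Conversely, suppose that $\beta_{(1)}\in\bar D_s$ with $s\in\bar{\mathcal I}$, and take the corresponding $\mu\ge0$.

- If $e_j=-1$, then $\alpha_j<0$, and (9) forces $b_j\ge R$. Hence $\sigma_j=1$ and $z_j>0$.
- If $e_j'=-1$, then similarly $b_j\le-R$ and $z_j<0$.
- If $e_j=e_j'=1$, then $z_j=\sigma_j$.

In every case $b_jz_j\ge0$, so (10) rules out the first two cases. Therefore $z=\sigma$ and $|2\sum_jw_j\sigma_j|\le1$, which gives a partition. By Proposition 1, Lasso is not generally selection consistent when no partition exists. ∎

**Proof of Proposition 2.** Suppose that $s\ne s'$ are reached at $\mu\le\mu'$, and put $d=s-s'$. The sign conditions give

$$d^T(x-\mu Ms)\ge0\ge d^T(x-\mu'Ms').$$

Hence $\mu\,d^TMd\le(\mu'-\mu)\,d^TMs'$, which forces $d^TMs'>0$. It follows that

$$s^TMs-s'^TMs'=d^TMd+2d^TMs'\ge4\lambda_{\min}(M).$$

The values $s^TMs$ of reachable vectors are thus separated by at least $4\lambda_{\min}(M)$. They all lie in $[q\lambda_{\min}(M),\,q\lambda_{\max}(M)]$, which gives the bound. ∎

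**Proof of Theorem 4.** Let $\sigma_+$ and $\sigma_-$ be the largest and smallest singular values of $\mathbf X_n(1)$. We use the bound

$$P(\sigma_+>\sqrt n+\sqrt q+y)\le e^{-y^2/2}$$

of Davidson and Szarek (2001), with $y=(\log p)^{1/4}$.

Next, $\sqrt q\,\sigma_-$ is at least the smallest distance from a relevant column to the span of the other relevant columns. Each such distance stochastically dominates $|N(0,1)|$, so $P(\sigma_-<p^{-3})\le q^{3/2}p^{-3}$. With probability tending to $1$, therefore, $C_{11}^n$ has condition number at most $p^8$ and

$$\sigma_+/\sqrt q\le\sqrt{2(1-\delta)\log p}+1+(\log p)^{1/4}.$$

Condition on $\mathbf X_n(1)$ and $Y_n$ in this event. By Proposition 2, at most $p^9$ vectors $s$ satisfy (4) for some $\mu>0$. For each of them put $u_s=\mathbf X_n(1)M^ns/n$. Then $u_s\perp w^n$ and $\|u_s\|_2\ge\sqrt q/\sigma_+$. Condition (5) says that every irrelevant column $X_j$ satisfies

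$$\big|X_j^Tu_s+X_j^Tw^n/(n\mu)\big|\le1.$$

This fails for all $\mu>0$ if $X_j^Tu_s>1$ and $X_j^Tw^n\ge0$. These two events are independent. For large $p$, their intersection has probability at least

$$\tfrac12\Phi(-\sigma_+/\sqrt q)\ge\tfrac12p^{-1+\delta/2}.$$

There are at least $p/2$ independent irrelevant columns. The conditional probability that the true support occurs is thus at most $p^9\exp(-p^{\delta/2}/4)$, which tends to $0$. ∎

**Proof of Corollary 1.** Diagonal dominance gives $s_j(Ms)_j\ge0$ for all $s$ and $j$. Hence $\bar D_s$ is the closed orthant with signs $s$, and Proposition 1 gives the claim.

For normalized predictors with $q\le2$, dominance is immediate. For constant correlation $r>0$, the matrix $M$ is proportional to $I-\gamma\mathbf 1\mathbf 1^T$ with $0<\gamma=r/(1+(q-1)r)<1/q$. This matrix is diagonally dominant. ∎

**Proof of Corollary 2.** We use induction on the size of the support $S$. Size one is covered by Corollary 1. For larger $S$, let $M=C_{SS}^{-1}$. The coefficients of the regression of predictor $j\in S$ on $S\setminus\{j\}$ are $-M_{jk}/M_{jj}$. By the induction hypothesis, applied to all signs on $S\setminus\{j\}$, these coefficients have $L_1$ norm at most $1$. Thus $M$ is diagonally dominant, and Corollary 1 applies to every sign vector on $S$. ∎
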